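# Resampling from a Larger Sample Need Not Be More Informative

Claude

*Autonomous unpublished manuscript*

**Abstract**—Suppose that $m$ values are drawn with replacement from an independent and identically distributed sample. If the number of draws is held fixed, does it help to enlarge the underlying sample? For continuous observations it does. We show that in the presence of ties it need not, and we determine how much larger the sample has to be. Resampling from $N$ observations is at least as informative as resampling from $n<N$, for every experiment, if and only if it is so for coin tossing. This happens exactly when $N$ is at least the largest zero of an explicit polynomial, which is close to $2^{m-1}(n-1)$. When $a=m/n$ stays away from zero and infinity, the worst-case deficiency tends to one, its maximal value, from $N-n\gg\sqrt n$ up to a cutoff near $N=e^{-a}2^{L-1}n$, and to zero beyond it. Here $L$ is the typical largest number of times that one of the $n$ observations is drawn.

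**Keywords:** deficiency, resampling, comparison of experiments, random partitions, real-rooted polynomials.

**2020 Mathematics Subject Classification:** 62B15.

## 1. INTRODUCTION

A statistician who is handed more observations is never worse off, because the surplus can be discarded. Someone who sees only a resample does not have this option. Two equal values may be copies of one observation or two observations that happen to agree, so one cannot tell which entries to discard. This paper examines whether a larger sample is nevertheless better.

Let $\mathcal E$ be a statistical experiment. Write $\mathsf R_m\mathcal E^{\otimes n}$ for the experiment in which $n$ independent observations are generated from $\mathcal E$ and only the values of $m$ draws with replacement from them are reported. Wiklund [17] introduced this experiment and bounded its deficiency, in the sense of Le Cam [12], with respect to $\mathcal E^{\otimes n}$. We compare two resampled experiments with each other, through
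$$\delta(\mathsf R_m\mathcal E^{\otimes N},\mathsf R_m\mathcal E^{\otimes n}),\qquad N>n.$$
This is the largest increase in risk, over decision problems with losses in $[0,1]$, that can be caused by *enlarging* the sample from $n$ to $N$. It vanishes when the first experiment is at least as informative as the second in the sense of Blackwell [4].

For continuous observations it follows from [17] that this deficiency is zero. For discrete observations it can be close to one. Take the ordinary bootstrap, $m=n$, an unknown distribution on the integers, and $N=Cn$ with any fixed $C>1$. We exhibit a decision problem that is solved with probability tending to one from the resample of the small sample, while every procedure based on the resample of the large sample fails with probability tending to one. The effect persists until $N/n$ is about $n^{\log 2/\log\log n}$. To rule out every increase in risk, however small, $N/n$ has to be exponentially large in $m$.

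The positive results come from imitating the smaller sample by copying entries of the resample onto each other. There is a *signed* mixture of copying patterns that does this exactly, and the signs of its weights are governed by the zeros of certain polynomials. The negative results come from studying symbols that occur only a few times in the sample. The two arguments meet exactly in the first problem, and they give the same leading constant in the second.

We know of no earlier comparison between resampled experiments with different underlying sample sizes. The closest work is [17], whose exact reduction to subsampling requires continuity. The classical birthday bound (see Freedman [9]) makes our deficiency small when $N\gg m^2$. For $m$ proportional to $n$ we replace this by a condition of order $n^{1+o(1)}$ and show that it is sharp. Le Cam [13], Helgeland [10], Mammen [14], Wiklund [18] and Axelrod et al. [1] study the gain from additional observations that are seen directly, where monotonicity is automatic. Cha et al. [7] show that the power of a Monte-Carlo permutation test need not increase with the number of permutations. That concerns a given procedure, whereas our lower bounds apply to all procedures.

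Several tools are borrowed. The merging of partitions below is a coagulation operator [3], and the coefficients in its inverse occur in the moment formulas of finite population sampling, going back to Carver [6]. Difference operators on polynomials with separated zeros are treated by Fisk [8] and by Brändén, Krasikov and Shapiro [5]. To bound the largest zero we adapt the barrier argument of Batson, Spielman and Srivastava [2] and Marcus, Spielman and Srivastava [15]. The lower bound uses total positivity [11], and it combines many small decision problems into one, as is done in [1, 18].

Notation is fixed in Section 2. Section 3 states the exact criterion (Theorem 3), the asymptotic result (Theorem 4) and its consequences for the ordinary bootstrap (Corollary 5). The first is proved in Section 4 and the other two in Section 5. Section 6 discusses interpretation and open cases. Appendix A contains lemmas on polynomials and determinants, and Appendix B contains three elementary proofs.

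## 2. NOTATION AND CONVENTIONS

Throughout, $m\ge3$ and $N>n\ge2$ are integers. We write $[m]=\{1,\dots,m\}$ and $(x)_j=x(x-1)\cdots(x-j+1)$, and $S(r,j)$ denotes a Stirling number of the second kind. Binomial coefficients are regarded as polynomials in their upper argument. With $\nabla f(x)=f(x)-f(x-1)$ one has
$$\nabla^j\binom xn=\binom{x-j}{n-j}=\binom xn\frac{(n)_j}{(x)_j}\quad(0\le j\le n),\qquad \nabla^j\binom xn=0\quad(j>n).\tag{1}$$

Total variation distance $\|\cdot\|$ and deficiency take values in $[0,1]$. We use three standard facts about experiments $\mathcal E=(P_\theta)$ and $\mathcal F=(Q_\theta)$, see Torgersen [16, Chapter 6]. First, $\delta(\mathcal E,\mathcal F)\le\sup_\theta\|\mathsf KP_\theta-Q_\theta\|$ for every Markov kernel $\mathsf K$. Second, on finite sample spaces $\delta(\mathcal E,\mathcal F)=0$ implies that some kernel satisfies $\mathsf KP_\theta=Q_\theta$ for all $\theta$. Third, for a finitely supported prior, finitely many decisions and a loss in $[0,1]$, the minimum Bayes risk in $\mathcal E$ exceeds that in $\mathcal F$ by at most $\delta(\mathcal E,\mathcal F)$.

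The experiment consisting of all distributions on $\{0,1\}$ is denoted by $\mathcal B$, and the one consisting of all distributions on $\{0,1,2,\dots\}$ by $\mathcal D$. The worst case over all experiments is
$$\Delta_m(N,n)=\sup_{\mathcal E}\delta(\mathsf R_m\mathcal E^{\otimes N},\mathsf R_m\mathcal E^{\otimes n}).$$

Let $\Pi_m$ be the set of partitions of $[m]$. The number of blocks of $\pi$ is $|\pi|$, and $\pi\le\rho$ means that $\pi$ refines $\rho$. Define
$$U_s(\rho)=\frac{(s)_{|\rho|}}{s^m},\qquad \mathsf M(\pi,\rho)=\frac{(N)_{|\rho|}}{N^{|\pi|}}\mathbf 1\{\pi\le\rho\}.\tag{2}$$
Thus $U_s$ is the law of the partition obtained by throwing $m$ balls into $s$ urns. The kernel $\mathsf M$ throws the blocks of $\pi$ into $N$ urns and merges those that land together. For a signed measure $\alpha$ on $\Pi_m$ we put $\alpha\mathsf M(\rho)=\sum_\pi\alpha(\pi)\mathsf M(\pi,\rho)$.

Under $U_s$ the number of blocks has mean $s-s(1-1/s)^m$. Its variance is at most $m$, since the indicators of the occupied urns are negatively correlated.

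## 3. MAIN RESULTS AND EXAMPLES

We begin with the case without ties, which is a direct consequence of [17].

**Proposition 1.** *If $\mathcal E$ consists of non-atomic measures on a countably separated space, then $\delta(\mathsf R_m\mathcal E^{\otimes N},\mathsf R_m\mathcal E^{\otimes n})=0$.*

In general one can try to imitate the smaller sample as follows. Choose a random partition of the $m$ positions, and overwrite all entries in each block by the first of them. This requires no knowledge of the experiment.

**Proposition 2.** *For every probability measure $\alpha$ on $\Pi_m$ one has $\Delta_m(N,n)\le\|\alpha\mathsf M-U_n\|$.*

The choice $\alpha=U_n$ gives the birthday bound $\binom m2/N$. To describe when the deficiency is exactly zero, put
$$q_r(x)=\sum_{i=1}^n(-1)^{i-1}i^{\,r-1}\binom{x}{n-i},\qquad r\ge1.\tag{3}$$
We shall see that all $n-1$ zeros of $q_r$ are real. Let $\nu_r(n)$ be the largest.

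**Theorem 3.** *The following are equivalent:*

(a) $\Delta_m(N,n)=0$;

(b) $\delta(\mathsf R_m\mathcal B^{\otimes N},\mathsf R_m\mathcal B^{\otimes n})=0$;

(c) $N\ge\nu_m(n)$.

*Moreover,*
$$\max\Big\{\frac12,\;1-2\Big(\frac34\Big)^{m-1}\Big\}\le\frac{\nu_m(n)-1}{(2^{m-1}-1)(n-1)}\le1.\tag{4}$$

For example, $\nu_m(2)=2^{m-1}$ and $\nu_3(n)=2n$. So even with three draws the sample must be doubled before enlarging it is certain to do no harm. For the ordinary bootstrap with $m=n=20$, the threshold lies between $9.8$ and $10$ million.

Theorem 3 leaves open how large the deficiency is below the threshold. The next result shows that it is asymptotically maximal on a long range of sample sizes, and locates both ends of that range.

**Theorem 4.** *Let $n\to\infty$, with the positive integers $m$, $N$ and $L$ depending on $n$, and suppose that $a=m/n$ stays in a compact subset of $(0,\infty)$. Put $\lambda_r=na^r/r!$ and fix $\varepsilon\in(0,1)$.*

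(i) *If $(N-n)/\sqrt n\to0$, then $\Delta_m(N,n)\to0$.*

(ii) *If $(N-n)/\sqrt n\to\infty$, $\lambda_L\to\infty$ and $N\le(1-\varepsilon)e^{-a}2^{L-1}n$, then*
$$\delta(\mathsf R_m\mathcal D^{\otimes N},\mathsf R_m\mathcal D^{\otimes n})\to1.$$

(iii) *If $\lambda_{L+1}\to0$ and $N\ge(1+\varepsilon)e^{-a}2^{L-1}n$, then $\Delta_m(N,n)\to0$.*

The quantity $e^{-a}\lambda_r$ is the Poisson approximation to the expected number of the $n$ observations that are drawn exactly $r$ times. Hence $L$ plays the role of the largest multiplicity.

If $r\ge a$ minimizes $|\log\lambda_r|$, then $\lambda_{r-1}\to\infty$ and $\lambda_{r+1}\to0$, because the ratios of consecutive terms diverge. So (ii) applies with $L=r-1$ and (iii) with $L=r$, and the upper transition is always located within a factor $2+o(1)$. When the same $L$ serves in both parts, it is located within a factor $1+o(1)$.

**Corollary 5.** *Let $m=n\to\infty$.*

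1. *If $N/n\to C\in(1,\infty)$, then $\delta(\mathsf R_n\mathcal E^{\otimes N},\mathsf R_n\mathcal E^{\otimes n})$ tends to one for $\mathcal E=\mathcal D$ and stays bounded away from zero for $\mathcal E=\mathcal B$.*
2. *If $N=n^{1+(C+o(1))/\log\log n}$, then $\Delta_n(N,n)\to1$ for $0<C<\log2$ and $\Delta_n(N,n)\to0$ for $C>\log2$.*
3. *If $n/L!\to\infty$, $n/(L+1)!\to0$ and $N/(2^Ln)\to C$, then $\Delta_n(N,n)\to1$ for $0<C<1/(2e)$ and $\Delta_n(N,n)\to0$ for $C>1/(2e)$.*

The cutoff has an informal explanation. Suppose that $N\gg n$ and consider a symbol with unknown probability $x/N$. If it appears once in the resample of the large sample, its likelihood is roughly proportional to $x$. If it appears twice, the likelihood is roughly proportional to $x+x^2$, and further appearances bring in $x^3$. A symbol that appears $L$ times in the resample of the small sample has likelihood roughly proportional to $x+zx^2$, where $z=e^{-a}2^{L-1}n/N$. This is a nonnegative combination of the former likelihoods only when $z\le1$.

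## 4. COPYING AND EXACT COMPARISON

This section proves Theorem 3. Propositions 1 and 2 are proved in Appendix B.

We first solve $\alpha\mathsf M=U_n$ without regard to signs. Let $K_r(z)$ be the $r$th cumulant of a Bernoulli variable with mean $z$. It satisfies the standard identities
$$K_r(z)=\sum_{j=1}^r(-1)^{j-1}(j-1)!\,S(r,j)z^j,\qquad K_{r+1}(z)=z(1-z)K_r'(z).\tag{5}$$
By Rolle's theorem all zeros of $K_r$ lie in $[0,1]$. Comparing the coefficients of $z$ and $z^2$ gives
$$K_r(z)=z\prod_{l=1}^{r-1}(1-\beta_{r,l}z),\qquad \beta_{r,l}\ge1,\qquad\sum_l\beta_{r,l}=2^{r-1}-1.\tag{6}$$
For $\pi\in\Pi_m$ define
$$q_\pi(x)=\prod_{B\in\pi}K_{|B|}(\nabla)\binom xn,\qquad \alpha^*(\pi)=\frac{N^{|\pi|}q_\pi(N)}{n^m\binom Nn}.\tag{7}$$

**Lemma 6.** *One has $\alpha^*\mathsf M=U_n$, so that $\alpha^*$ has total mass one. Furthermore $q_r=K_r(\nabla)\binom xn$ and*
$$q_{r+1}=(n-x\nabla)q_r.\tag{8}$$

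*Proof.* All moments of a Bernoulli variable equal $z$. The moment–cumulant formula, applied within each block of $\rho$, therefore gives
$$\sum_{\pi\le\rho}\prod_{B\in\pi}K_{|B|}(z)=z^{|\rho|}.$$
Substitute $\nabla$ for $z$ and apply both sides to $\binom xn$ at $x=N$. By (1) and (2) the result is $\alpha^*\mathsf M(\rho)=U_n(\rho)$.

The identity $x\nabla\binom xk=k\binom xk$ shows that the polynomials (3) satisfy (8). Together with (1) it also gives
$$(n-x\nabla)\nabla^j\binom xn=j(\nabla^j-\nabla^{j+1})\binom xn.$$
By (5), the polynomials $K_r(\nabla)\binom xn$ therefore satisfy (8) as well. Both sequences start at $\binom{x-1}{n-1}$. □

In particular $q_m=q_\pi$ for the partition with one block. By (1) and (6), $q_\pi=0$ if $|\pi|>n$ and $q_\pi=1$ if $|\pi|=n$. If $|\pi|<n$, then
$$q_\pi(x)=f(x-|\pi|),\qquad f(x)=\prod_{B\in\pi}\prod_{l=1}^{|B|-1}(1-\beta_{|B|,l}\nabla)\binom{x}{n-|\pi|}.\tag{9}$$
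Lemma 10 now shows that $q_r$ has a positive leading coefficient and that its zeros are real, positive and at least one apart.

**Lemma 7.** *The bounds (4) hold. If $q_r(N)\ge0$ for $3\le r\le m$, then $N\ge\nu_m(n)$.*

*Proof.* The first two elementary symmetric functions of the numbers $\beta_{m,l}$ are $A=2^{m-1}-1$ and $2S(m,3)=\eta A^2$, where
$$\eta=\frac{3^{m-1}-2^m+1}{4^{m-1}-2^m+1}\le\Big(\frac34\Big)^{m-1}.$$
We have $\eta<1/4$. For $m\ge6$ this follows from the displayed bound, and for $m=3,4,5$ the values are $2/9$, $12/49$ and $2/9$.

Apply Lemma 11 with $k=n-1$. For $0<s\le2$ and $x=1+(n-1)A/s$ it gives
$$1-s\le q_m(x)\Big/\binom{x-1}{n-1}\le1-s+\eta s^2.$$
The left side is positive for $s<1$, which proves the upper bound in (4). The right side vanishes when $1/s=(1+\sqrt{1-4\eta})/2$. This number is at least $\max\{1/2,1-2\eta\}$, which proves the lower bound.

For the second claim write $\nu_r=\nu_r(n)$. Since $q_2=\binom{x-2}{n-1}$, we have $N>n=\nu_2$. Suppose that $N>\nu_r$ for some $2\le r<m$. By (8) and (15),
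$$\frac{q_{r+1}(x)}{q_r(x)}=n-\sum_i\frac{w_ix}{x-x_i},$$
where the $x_i>0$ are the zeros of $q_r$ and the $w_i\ge0$ are not all zero. This ratio is strictly increasing on $(\nu_r,\infty)$. Hence $q_{r+1}(N)\ge0$ implies $q_{r+1}>0$ on $(N,\infty)$, that is, $N\ge\nu_{r+1}$.

To continue the induction we must exclude equality when $r+1<m$. Since $r+1\ge3$, some $\beta_{r+1,l}$ exceeds one by (6). Apply the corresponding factor last in (9). If $N=\nu_{r+1}$, the last assertion of Lemma 10 gives $q_{r+1}(N-1)<0$. Then (8) gives $q_{r+2}(N)=Nq_{r+1}(N-1)<0$, contrary to the assumption. □

To treat coin tossing, consider $N$ items of which $j$ are marked, and let $I_j$ be the number of marked items in a uniformly chosen subset of size $n$. The following lemma, proved in Appendix B, disposes of small $N$.

**Lemma 8.** *If $N<m$, there is no polynomial $F(u)=\sum_{k=0}^mc_ku^k(1-u)^{m-k}$ with all $c_k\ge0$ such that $F(j/N)=\mathbb E[(I_j/n)^m]$ for $j=0,\dots,N$.*

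*Proof of Theorem 3.* Assume (c). Then $q_m(N)\ge0$, so $\alpha^*$ is nonnegative on the partition with one block.

Let $2\le|\pi|<n$ and $A=2^{m-1}-1$. The numbers $\beta_{|B|,l}$ in (9) have sum
$$\sum_{B\in\pi}(2^{|B|-1}-1)\le2^{m-|\pi|}-1\le A/2.$$
By (4), $N-1\ge(n-1)A/2$. As $A/2\ge1$, this implies $N-|\pi|\ge(n-|\pi|)A/2$, and Lemma 11 gives $q_\pi(N)\ge0$. Thus $\alpha^*$ is a probability measure, and (a) follows from Lemma 6 and Proposition 2.

Clearly (a) implies (b). Assume (b), and let $\mathsf K$ be a kernel on $\{0,1\}^m$ that carries the first experiment to the second. For $1\le r\le m$, let $F_r(u)$ be the probability that the first $r$ output entries equal one when the input entries are independent Bernoulli variables with mean $u$. Then
$$F_r(u)=\sum_{k=0}^mc_{r,k}u^k(1-u)^{m-k}\qquad\text{with }c_{r,k}\ge0.$$

Condition on the number $j$ of ones among $N$ tosses, and regard the small sample as the first $n$ tosses. By completeness of the binomial family,
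$$F_r(j/N)=\mathbb E[(I_j/n)^r],\qquad j=0,\dots,N.\tag{10}$$
Lemma 8 shows that $N\ge m$. The right side of (10) then equals
$$n^{-r}\sum_{l=1}^rS(r,l)\,(j)_l\frac{(n)_l}{(N)_l}.$$
Both sides are polynomials in $j$ of degree at most $m$ that agree at $N+1>m$ points, so they are identical.

Setting $j=0$ gives $c_{r,0}=0$. Differentiating at $j=0$ and using (1), (5) and Lemma 6 gives
$$0\le\frac{c_{r,1}}N=\frac{q_r(N)}{n^r\binom Nn}.$$
Lemma 7 now yields (c). □

## 5. BOUNDS IN THE PROPORTIONAL CASE

We turn to Theorem 4 and Corollary 5, starting with the upper bounds. In addition to $a=m/n$, write $b=m/N$ and $p=n/N$. Constants do not depend on $n$, and inequalities are asserted for $n$ large.

*Proof of Theorem 4(i).* Proposition 2, with $\alpha$ concentrated on the partition into singletons, gives $\Delta_m(N,n)\le\|U_N-U_n\|$.

The function $s\mapsto s-s(1-1/s)^m$ has derivative $\mathbb P(\mathrm{Bin}(m,1/s)\ge2)\in[0,1]$. So the mean numbers of blocks under $U_N$ and $U_n$ differ by at most $N-n$. Choose $w\to\infty$ with $w(N-n)=o(\sqrt n)$. By Chebyshev's inequality, under both laws $|\rho|$ lies within $w\sqrt n$ of $(1-e^{-a})n$ with probability tending to one.

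The ratio $U_N(\rho)/U_n(\rho)$ depends only on $k=|\rho|$. On this range its logarithm has increments
$$\log\frac{N-k}{n-k}=O\Big(\frac{N-n}n\Big).$$
The ratio is therefore constant up to a factor $1+o(1)$ on a set whose probability tends to one under both laws. Hence $\|U_N-U_n\|\to0$. □

For part (iii) we restrict $\alpha^*$ to a set on which it is nonnegative. If this set is closed under refinement, the equation $\alpha^*\mathsf M=U_n$ remains valid on it, and no estimate of the discarded weights is needed.

*Proof of Theorem 4(iii).* The assumptions imply $L\to\infty$, $p\to0$ and $p2^L\le2e^a$. Fix a small $\eta>0$, and define
$$T_r(\pi)=\sum_{B\in\pi}\binom{|B|}r,\qquad V=T_{L+1}+\frac1{\eta^2N}\sum_{r=1}^LT_r,$$
$$G=\{\pi:\ V(\pi)<1,\ \ n-|\pi|\le(1+2\eta)e^{-a}n\}.$$
Refining a partition cannot increase $V$ or $n-|\pi|$, so $G$ is closed under refinement.

Let $\pi\in G$ with $|\pi|<n$. All its blocks have size at most $L$. The numbers $\beta_{|B|,l}$ in (9) are therefore at most $2^{L-1}$, and their sum is at most
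$$\sum_B(2^{|B|}-1)=\sum_{r=1}^LT_r(\pi)\le\eta^2N.$$
Lemma 12 with $\beta=2^{L-1}$ and $\phi=(1-\eta)/\beta$ gives $q_\pi(N)>0$, provided that
$$N-n\ge\frac{1+2\eta}{1-\eta}\,e^{-a}2^{L-1}n+\eta N.$$
Since $n=o(N)$, this holds if $\eta$ is small enough in terms of $\varepsilon$. Thus $\alpha^*\ge0$ on $G$.

Next we find a smaller set from which merging rarely leads out of $G$. For a function $T$ on $\Pi_m$ put $\overline T(\pi)=\sum_\rho\mathsf M(\pi,\rho)T(\rho)$. If $j(\pi,J)$ is the number of blocks of $\pi$ that meet $J\subset[m]$, then
$$\overline{T_r}(\pi)=\sum_{|J|=r}N^{1-j(\pi,J)}.$$
So refinement cannot increase $\overline V$ either.

A partition of $[r]$ is determined by its blocks not containing $1$, whence $S(r,j)\le2^{(r-1)(j-1)}/(j-1)!$. Consequently
$$\mathbb E_{U_n}\overline{T_r}=\binom mr\sum_jS(r,j)\frac{(n)_j}{n^r}N^{1-j}\le\lambda_r\sum_jS(r,j)p^{j-1}\le\lambda_r\exp(p2^{r-1}).$$
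Since $\sum_r\lambda_r\le ne^a$, it follows that $\xi^2:=\mathbb E_{U_n}\overline V=O(\lambda_{L+1}+p)\to0$. Let
$$H=\{\pi:\ \overline V(\pi)\le\xi,\ \ n-|\pi|\le(1+\eta)e^{-a}n\}.$$
This set is closed under refinement, and it is contained in $G$ because $V\le\overline V$. The inequalities of Markov and Chebyshev give $U_n(H)\to1$.

The expected number of blocks lost in merging is at most $m^2/(2N)$. By Markov's inequality, every $\pi\in H$ therefore satisfies
$$\mathsf M(\pi,G^c)\le\zeta:=\xi+\frac{m^2e^a}{2N\eta n}\to0.$$
As $G$ is closed under refinement, $\mathsf M(\pi,G)=0$ for $\pi\notin G$. Lemma 6 gives
$$1\ge U_n(G)=\sum_{\pi\in G}\alpha^*(\pi)\mathsf M(\pi,G)\ge(1-\zeta)\alpha^*(H).$$

Likewise $\sum_{\pi\in H}\alpha^*(\pi)\mathsf M(\pi,\rho)=U_n(\rho)$ for $\rho\in H$, and in particular $\alpha^*(H)>0$. Let $\alpha$ be the restriction of $\alpha^*$ to $H$, normalized to have mass one. Then $\alpha\mathsf M\ge(1-\zeta)U_n$ on $H$, so
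$$\|\alpha\mathsf M-U_n\|\le\zeta+U_n(H^c)\to0.$$
Proposition 2 completes the proof. □

For the lower bound we first study a single symbol in a Poisson model. For $s\in\{n,N\}$ and $\theta\ge0$, take a Poisson number of points with mean $s\theta/N$. Give each point an independent Poisson number of copies with mean $m/s$, and let $Q^s_\theta$ be the law of the total number of copies. Put
$$E_r(x)=\sum_{j\ge1}j^r\frac{x^j}{j!},\qquad f_{y,\sigma,\tau}(x)=\frac{e^{\tau x}E_y(\sigma x)}\sigma.$$
From now on let $\sigma=pe^{b-a}$ and $\tau=(1-p)e^b$. Summing over the number of points gives, for $r,y\ge1$ and $\theta=e^bx$,
$$Q^N_\theta(r)=e^{-\theta}\frac{b^r}{r!}E_r(x),\qquad Q^n_\theta(y)=e^{-\theta}e^{b-a}\frac{\lambda_y}Nf_{y,\sigma,\tau}(x).\tag{11}$$

The next lemma constructs a bet on $\theta$ that is never favorable given a count from the large sample, but is favorable given one particular count from the small sample.

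**Lemma 9.** *Under the assumptions of Theorem 4(ii), suppose that $a\to a_0$ and $p\to p_0$. Along a subsequence there are a constant $C_0\ge1$, random variables $\theta$ with four values in $[0,C_0]$, functions $\psi$ with values in $[-1,1]$, and integers $y\ge1$ with the following property. If $Y^s$ has conditional law $Q^s_\theta$ given $\theta$, then*
$$\mathbb E[\psi(\theta)\mid Y^N]\le0,$$
*while $v=\mathbb P(Y^n=y)$ and $\gamma=\mathbb E[\psi(\theta)\mid Y^n=y]$ satisfy $\gamma>0$ and $Nv\gamma^2\to\infty$. If $0<p_0<1$, then $v\gamma$ is bounded away from zero.*

*Proof.* We use the functionals $\ell_{k,h}$ of Lemma 13. We shall find fixed $k\ge1$ and $h,c>0$, and integers $y$, such that
$$\ell_{k,h}(f_{y,\sigma,\tau})\le-c(1-p),\qquad(1-p)^2\lambda_y\to\infty,\tag{12}$$
and such that $f_{y,\sigma,\tau}$ converges pointwise to a finite positive function on $(0,\infty)$. There are three cases.

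*Case $p_0=0$.* Here $\sigma\to0$, $\tau\to1$ and $\sigma2^{L-1}\ge1+\varepsilon$. Let $y$ be the least integer with $\sigma2^{y-1}\ge1+\varepsilon$. Then $y\to\infty$ and $y\le L$, so $\lambda_y\ge\lambda_L\to\infty$. Along a subsequence $\sigma2^{y-1}\to z\in(1,\infty)$. By dominated convergence,
$$\frac{E_y(\sigma x)}\sigma=\sum_{j\ge1}\Big(\frac j{2^{j-1}}\Big)^{y-1}\frac{(\sigma2^{y-1})^{j-1}x^j}{(j-1)!}\to x+zx^2.$$
Since $E_1=xe^x$ and $E_2=(x+x^2)e^x$, we get $f_{y,\sigma,\tau}\to(1-z)E_1+zE_2$. Therefore $\ell_{2,1}(f_{y,\sigma,\tau})\to(1-z)\ell_{2,1}(E_1)<0$.

In the other two cases $y=k+l$ will be fixed. The second condition in (12) then follows from $(N-n)^2/n\to\infty$. The first three derivatives of $f_{y,\sigma,\tau}$ at zero are
$$1,\qquad 2\tau+2^y\sigma,\qquad 3\tau^2+3\cdot2^y\sigma\tau+3^y\sigma^2.$$
By Lemma 13 the function $g_h(\sigma,\tau)=6^{-k}\ell_{k,h}(f_{k+l,\sigma,\tau})$ is entire in $(h,\sigma,\tau)$, being an entire function divided by a factor $h^6$ that it contains. Its value at $h=0$ is
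$$g_0(\sigma,\tau)=1-2^{l+1}\sigma+3^l\sigma^2+\tau\big(3\cdot2^l(2/3)^k\sigma+3^{1-k}\tau-2^{2-k}\big).\tag{13}$$

*Case $0<p_0<1$.* Now $(\sigma,\tau)\to(\sigma_0,\tau_0)$ with $0<\sigma_0<1$. Choose $l\ge1$ with $z=2^l\sigma_0\in[1,2)$. At $\sigma_0$ the first three terms of (13) sum to at most
$$1-2z+\tfrac34z^2=(1-z/2)(1-3z/2)<0.$$
Taking $k$ large and then $h$ small gives $g_h(\sigma_0,\tau_0)<0$, and (12) follows by continuity.

*Case $p_0=1$.* Take $l=1$. Since $f_{k+1,1,0}=E_{k+1}$, we have $g_h(1,0)=0$ for every $h$. Also $1-\sigma\sim(1+a_0)(1-p)$ and $\tau\sim e^{a_0}(1-p)$. Hence
$$\frac{g_h(\sigma,\tau)}{1-p}\to-(1+a_0)\,\partial_\sigma g_h(1,0)+e^{a_0}\,\partial_\tau g_h(1,0).$$
At $h=0$ the two derivatives are $2$ and $6(2/3)^k-2^{2-k}$. The limit is therefore negative if $k$ is large and $h$ is then taken small. This proves (12) in all cases.

Write $\ell_{k,h}(f)=\sum_{i=1}^3\mu_if(ih)$. Let $\theta$ be uniform on the four points $t_i=ihe^b$, $0\le i\le3$. Put $\psi(0)=-1$ and $\psi(t_i)=-c_0\mu_ie^{t_i}$ for $i\ge1$. Here $c_0>0$ is a constant so small that these three values have modulus at most $1/3$.

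For $r\ge1$, formula (11) shows that $\mathbb E[\psi(\theta)Q^N_\theta(r)]$ is a negative multiple of $\ell_{k,h}(E_r)\ge0$. For $r=0$ the expectation is nonpositive because $Q^N_0(0)=1$. Thus $\mathbb E[\psi(\theta)\mid Y^N]\le0$.

Finally, (11) and (12) show that $v$ is of exact order $\lambda_y/N$ and that $\gamma\ge c'(1-p)$ for a constant $c'>0$. The remaining claims follow. □

*Proof of Theorem 4(ii).* It suffices to show that every subsequence has a further subsequence along which the deficiency tends to one. We may therefore assume the conclusion of Lemma 9.

*The decision problem.* Let $d=\lfloor N/(2C_0)\rfloor$, and let $\theta_1,\dots,\theta_d$ be independent copies of $\theta$. Put
$$\theta_0=N-d\,\mathbb E\theta\in[N/2,N],\qquad\Lambda=\sum_{i=0}^d\theta_i.$$
The unknown distribution $P$ gives mass $\theta_i/\Lambda$ to $i\in\{0,\dots,d\}$. This defines a finitely supported prior for $\mathcal D$. Since $\theta_0$ is a known constant, $P$ determines every $\theta_i$.

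A decision is a set $J\subset[d]$ of size $t=\lfloor dv/2\rfloor$. It *succeeds* if
$$\sum_{i\in J}\psi(\theta_i)\ge t\gamma/2.$$
The loss is zero for success and one for failure. Note that $t\gamma^2\to\infty$, and hence $t\to\infty$.

*The Poisson model.* Fix $s\in\{n,N\}$. Given $P$, place at each $i\in\{0,\dots,d\}$ an independent Poisson number of points with mean $s\theta_i/N$. Give each point an independent Poisson number of copies with mean $m/s$, and list the values of all copies in uniformly random order. Let $Y_i$ be the number of entries equal to $i$.

Let $\Omega$ be the event that there are exactly $s$ points and $m$ copies. Given $P$ and $\Omega$, the list has the law of $m$ draws with replacement from $s$ independent observations from $P$. Without conditioning on $\Omega$, the variables $\theta_1,\dots,\theta_d$ are independent given the list, and $\theta_i$ has the law of $\theta$ given $Y^s=Y_i$.

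For $s=N$, take any decision rule, extended arbitrarily to lists of other lengths, and let $\mathcal A$ be the event that it succeeds. By Lemma 9 and Hoeffding's inequality,
$$\mathbb P(\mathcal A\mid\text{list})\le e^{-t\gamma^2/8}.$$

For $s=n$, use the rule that selects the first $t$ indices $i\in[d]$ with $Y_i=y$, and selects $[t]$ if there are too few. Let $\mathcal A$ be the event that this rule fails. Then
$$\mathbb P(\mathcal A)\le\mathbb P(\mathrm{Bin}(d,v)<t)+e^{-t\gamma^2/8}\to0.$$

*Conditioning on $\Omega$.* We claim that in both cases, uniformly over the rule in the first,
$$\mathbb P(\mathcal A\cap\Omega)=o\big((sm)^{-1/2}\big).\tag{14}$$
Let $Z_0$ and $Z_1$ be the numbers of points at $0$ that have no copy and one copy, respectively. They are independent Poisson variables, independent of $P$ and of all other points and their copies. Their means are at least $se^{-a}/2$ and $me^{-a}/2$. Their largest point probabilities are therefore $O(s^{-1/2})$ and $O(m^{-1/2})$.

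The variable $Z_0$ does not affect the list, and given everything else at most one of its values is compatible with $\Omega$. Hence
$$\mathbb P(\mathcal A\cap\Omega)\le O(s^{-1/2})\,\mathbb P(\mathcal A\cap\Omega'),$$
where $\Omega'$ is the event that the list has length $m$.

The same argument with $Z_1$ shows that $\Omega'$ has probability $O(m^{-1/2})$, even conditionally on $(\theta_i,Y_i)_{i\in[d]}$. For $s=n$ these variables determine $\mathcal A$, so $\mathbb P(\mathcal A\cap\Omega')\le O(m^{-1/2})\mathbb P(\mathcal A)$. For $s=N$ the list determines $\Omega'$, so $\mathbb P(\mathcal A\cap\Omega')\le e^{-t\gamma^2/8}\mathbb P(\Omega')$. This proves (14).

Fix $w>0$. By Chebyshev's inequality, $|\Lambda-N|\le w\sqrt N$ except with prior probability at most $C_0/w^2$. On this event $|s\Lambda/N-s|\le w\sqrt s$, and Stirling's formula gives
$$\mathbb P(\Omega\mid P)=\mathbb P\big(\mathrm{Poi}(s\Lambda/N)=s\big)\,\mathbb P\big(\mathrm{Poi}(m)=m\big)\ge c_w(sm)^{-1/2}$$
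for some $c_w>0$. By (14), the probability of $\mathcal A$ in the actual resampled experiment, averaged over the prior, is
$$\mathbb E\,\mathbb P(\mathcal A\mid P,\Omega)\le C_0/w^2+o(1).$$
As $w$ is arbitrary, it tends to zero.

The minimum Bayes risk thus tends to one in $\mathsf R_m\mathcal D^{\otimes N}$ and to zero in $\mathsf R_m\mathcal D^{\otimes n}$. The deficiency is at least the difference. □

*Proof of Corollary 5.* Here $a=1$ and $\lambda_r=n/r!$, so part 3 is immediate from Theorem 4.

For part 2, take $L=\lfloor\eta\log n/\log\log n\rfloor$ with $\eta$ strictly between $1$ and $C/\log2$. Then $\lambda_L$ and $\lambda_{L+1}$ are both $n^{1-\eta+o(1)}$, while $2^L=n^{(\eta\log2+o(1))/\log\log n}$. Thus Theorem 4(ii) applies if $C<\log 2$, and Theorem 4(iii) applies if $C>\log 2$.

The statement about $\mathcal D$ in part 1 is Theorem 4(ii) with a large fixed $L$. For $\mathcal B$, pass to subsequences as before and give the coin the success probability $\theta/N$, with $\theta$ from Lemma 9. The number of ones in the resample is sufficient. By the Poisson approximation to the binomial law, its distribution is within $o(1)$ of $Q^s_\theta$ in total variation.

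Consider two decisions, with losses $1/2$ and $(1-\psi(\theta))/2$. The minimum Bayes risk is at least $1/2-o(1)$ for $s=N$ and at most $1/2-v\gamma/2+o(1)$ for $s=n$. By Lemma 9 the difference stays bounded away from zero. □

## 6. CONCLUDING REMARKS

A deficiency close to one does not make the smaller sample preferable in general. For instance, the variance of the mean of the resample decreases as the underlying sample grows. The decision problem in Section 5 depends on $m$, $n$ and $N$, and it concerns symbols whose probabilities are of order $1/N$.

The effect is caused entirely by ties. Attaching an independent uniform variable to each observation *before* resampling gives an equivalent continuous experiment [17, Proposition 18], to which Proposition 1 applies. For $\mathcal D$, in the range of Theorem 4(ii), these uninformative labels reduce the deficiency from nearly one to exactly zero.

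Theorem 3 covers all sample sizes, but Theorem 4 leaves some cases open. We have not determined the limiting deficiency when $N-n$ is of order $\sqrt n$, at the cutoff itself, or within the factor-two window that remains when some $\lambda_L$ has a finite positive limit. Nor have we located the cutoff when $m/n$ tends to zero or infinity.

## APPENDIX A: AUXILIARY RESULTS

Call a polynomial $f$ of degree $k\ge1$ *spread* if its leading coefficient is positive and it has real zeros $x_1<\dots<x_k$ with $x_{i+1}-x_i\ge1$. For such $f$, partial fractions give
$$\Phi_f(x):=\frac{\nabla f(x)}{f(x)}=\sum_{i=1}^k\frac{w_i}{x-x_i},\qquad w_i=\prod_{j\ne i}\frac{x_i-x_j-1}{x_i-x_j}\ge0,\tag{15}$$
with $w_1>0$. So $\Phi_f$ is positive, decreasing and convex on $(x_k,\infty)$.

The following lemma belongs to the theory in [5, 8]. We include a proof of the form needed here.

**Lemma 10.** *Let $f$ be spread with zeros $x_1<\dots<x_k$, put $x_{k+1}=\infty$, and let $\beta\ge1$. Then $g=(1-\beta\nabla)f$ is spread, and its zeros satisfy $x_i+1\le y_i\le x_{i+1}$. If $\beta>1$, then $g(y_k-1)<0$.*

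*Proof.* We have $g(x)=\beta f(x-1)-(\beta-1)f(x)$, which has the same leading term as $f$. Suppose first that $\beta>1$ and that all gaps between zeros exceed one. For $i<k$ the values
$$g(x_i+1)=-(\beta-1)f(x_i+1),\qquad g(x_{i+1})=\beta f(x_{i+1}-1)$$
have opposite signs, because both arguments of $f$ lie in $(x_i,x_{i+1})$. Also $g(x_k+1)<0$. This locates all $k$ zeros as claimed, and the general case follows by continuity of zeros. The inequalities imply $y_{i+1}-y_i\ge1$.

Whenever $\beta>1$ we still have $g(x_k+1)<0$, so $y_k-1>x_k$. Thus $y_k$ is the only zero of $g$ in $[y_k-1,\infty)$, and $g(y_k-1)<0$. □

In the next two lemmas, $k\ge1$ and
$$f(x)=\prod_l(1-\beta_l\nabla)\binom xk$$
for a finite family of numbers $\beta_l\ge1$. Their elementary symmetric functions are denoted by $e_j$.

**Lemma 11.** *If $x\ge k$ and $e_1k\le2x$, then*
$$1-\frac{e_1k}x\le f(x)\Big/\binom xk\le1-\frac{e_1k}x+\frac{e_2k^2}{x^2}.$$

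*Proof.* By (1) the middle expression is $\sum_{j=0}^k(-1)^jb_j$ with $b_j=e_j(k)_j/(x)_j\ge0$. We have $(j+1)e_{j+1}\le e_1e_j$, and $(k-j)/(x-j)\le k/x$ for $j<k$. Hence $b_1\ge b_2\ge\cdots$, where $b_j=0$ for $j>k$. The alternating sum therefore lies between $1-b_1$ and $1-b_1+b_2$. □

**Lemma 12.** *Suppose that $\beta\ge1$, that $\beta_l\le\beta$ for all $l$, and that $0<\phi<1/\beta$. Then $f(x)>0$ whenever*
$$x\ge\frac k\phi+\frac{e_1}{1-\beta\phi}.$$

*Proof.* Following [2, 15], call $u$ a *barrier* for a spread polynomial $g$ if $u$ exceeds all zeros of $g$ and $\Phi_g(u)\le\phi$. For $g=\binom xk$ we have $\Phi_g(x)=k/x$, so $k/\phi$ is a barrier.

Let $u$ be a barrier for $g$, and put $\tilde g=(1-\beta_l\nabla)g$ and $D=\beta_l/(1-\beta\phi)\ge1$. By Lemma 10, $\tilde g$ is spread. It suffices to show that $x=u+D$ is a barrier for $\tilde g$.

First, $\tilde g=g\,(1-\beta_l\Phi_g)$ is positive on $[u,\infty)$. Second, the identity $1-\Phi_{\tilde g}(x)=\tilde g(x-1)/\tilde g(x)$ gives
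$$\begin{aligned}\Phi_{\tilde g}(x)&=\Phi_g(x)+\big(1-\Phi_g(x)\big)\frac{\beta_l\big(\Phi_g(x-1)-\Phi_g(x)\big)}{1-\beta_l\Phi_g(x)}\\&\le\Phi_g(x)+D\big(\Phi_g(x-1)-\Phi_g(x)\big)\le\Phi_g(u)\le\phi.\end{aligned}$$
The next to last inequality uses convexity of $\Phi_g$ and $D\ge1$. □

**Lemma 13.** *For an integer $k\ge1$ and $h>0$, define a linear functional by*
$$\ell_{k,h}(f)=h^{-6}\det\begin{pmatrix}E_k(h)&E_k(2h)&E_k(3h)\\E_{k+1}(h)&E_{k+1}(2h)&E_{k+1}(3h)\\f(h)&f(2h)&f(3h)\end{pmatrix}.$$
*Then $\ell_{k,h}(E_r)\ge0$ for all integers $r\ge1$, with equality exactly when $r\in\{k,k+1\}$. If $f(x)=\sum_{j\ge1}f_jx^j/j!$ is entire, then $\ell_{k,h}(f)$ extends to an entire function of $h$, with*
$$\ell_{k,0}(f)=6^k\big(f_1-2^{1-k}f_2+3^{-k}f_3\big).$$

*Proof.* The Cauchy–Binet formula gives the absolutely convergent expansion
$$\ell_{k,h}(f)=\sum_{1\le j_1<j_2<j_3}h^{j_1+j_2+j_3-6}(j_1j_2j_3)^k\det\Big(\frac{i^{j_l}}{j_l!}\Big)_{i,l=1}^3\det\begin{pmatrix}1&1&1\\j_1&j_2&j_3\\f_{j_1}/j_1^k&f_{j_2}/j_2^k&f_{j_3}/j_3^k\end{pmatrix}.$$
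The first determinant is a positive multiple of a generalized Vandermonde determinant, so it is positive. It equals one for $(j_1,j_2,j_3)=(1,2,3)$, which gives the value at $h=0$.

The second determinant is a positive multiple of a second divided difference of $j\mapsto f_j/j^k$. For $f=E_r$ this function is $j^{r-k}$. It is affine if $r-k\in\{0,1\}$, and strictly convex on $(0,\infty)$ for every other integer $r-k$. □

## APPENDIX B: ADDITIONAL PROOFS

*Proof of Proposition 1.* Let $\kappa_s$ be the number of blocks under $U_s$. By [17, Proposition 13, Lemma 14 and Proposition 15], for non-atomic measures on a countably separated space, $\mathsf R_m\mathcal E^{\otimes s}$ is equivalent to observing $\kappa_s$ and then $\kappa_s$ independent values from $\mathcal E$.

We have $\mathbb P(\kappa_s=k)=S(m,k)(s)_ks^{-m}$, and $(n)_k/(N)_k$ is nonincreasing for $k\le N$. So the two laws are ordered by likelihood ratio, and there is a coupling with $\kappa_n\le\kappa_N$. Given $\kappa_N$ observations, generate $\kappa_n$ from this coupling and keep the first $\kappa_n$ of them. □

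*Proof of Proposition 2.* For a probability measure $P$ and $\rho\in\Pi_m$, let $P^\rho$ be the law of a vector that is constant on the blocks of $\rho$, with independent $P$-distributed values on different blocks. Conditioning on which draws select the same index shows that the resample from $n$ observations has law $\sum_\rho U_n(\rho)P^\rho$.

Now take the resample from $N$ observations, choose $\pi$ from $\alpha$ independently, and overwrite each block of $\pi$ by its first entry. The blocks of $\pi$ then carry independent uniform indices in $[N]$, so the new vector has law $\sum_\rho\alpha\mathsf M(\rho)P^\rho$. This operation is a Markov kernel that does not depend on $P$, and the two mixtures are within $\|\alpha\mathsf M-U_n\|$ of each other. □

*Proof of Lemma 8.* Suppose that $F$ exists, and assume first that $N\ge4$. For $j=1,2,3$ put $w_j=(N-j)/j$ and
$$G_j=\frac Nn\,\mathbb E[(I_j/j)^m]=\Big(\frac nN\Big)^{m-1}\sum_kc_kw_j^{m-k}.$$
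For $N\ge4$ we have $w_2^2\le w_1w_3$, so the Cauchy–Schwarz inequality gives $G_2^2\le G_1G_3$.

On the other hand, with $t=(n-1)/(N-1)$ and $t'=(n-2)/(N-2)$, the hypergeometric probabilities give $G_1=1$ and
$$G_2=t+(1-t)2^{1-m},\qquad G_3=tt'+3t(1-t')(2/3)^m+(1-2t+tt')3^{1-m}.$$
Here $t-t'=(N-n)/((N-1)(N-2))>0$. The three numbers $1-t$, $1-t'$ and $1-2t+tt'$ equal $t-t'$ multiplied by $N-2$, $N-1$ and $N-n-1$, respectively. Dropping the term $(1-t)^24^{1-m}$ from $G_2^2$ and using $n\ge2$, we obtain
$$\frac{G_2^2-G_1G_3}{t(t-t')}\ge1+4(N-2)2^{-m}-3(N-1)(2/3)^m-(N-1)(N-3)3^{1-m}.$$

For $(N,m)=(4,5)$, $(4,6)$ and $(5,6)$, the right side exceeds $0.02$, $0.3$ and $0.1$, respectively. For $m\ge7$ the two subtracted terms sum to at most
$$3(m-2)(2/3)^m+(m-2)(m-4)3^{1-m},$$
which decreases in $m$ and is below $0.9$ at $m=7$. In every case $G_2^2>G_1G_3$, a contradiction.

It remains to treat $N=3$, $n=2$ and $m\ge4$. Then $c_m=F(1)=1$, $F(1/3)=\frac23\,2^{-m}$ and $F(2/3)\ge\mathbb P(I_2=2)=1/3$. For $k<m$, the value of $u^k(1-u)^{m-k}$ at $2/3$ is at most $2^{m-2}$ times its value at $1/3$. Hence
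$$F(2/3)\le(2/3)^m+2^{m-2}\big(F(1/3)-3^{-m}\big)=\frac16+\frac34\Big(\frac23\Big)^m\le\frac{17}{54}<\frac13,$$
again a contradiction. □
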